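# Testing an unknown block-diagonal structure and certifying the Shapley effects: sharp limits for Gaussian data

Claude

*Autonomous unpublished manuscript*

## Abstract

Broto, Bachoc, Clouvel and Martinez estimate a covariance matrix, and the Shapley effects of a Gaussian linear model, at nearly parametric rates when the matrix has small unknown diagonal blocks. We determine how much of this guarantee can be checked from the data. We work in their setting, where $p/n\to y\in\,]0,1[$ and the eigenvalues are bounded away from zero and infinity.

For $2\le m\le p/2$, the hypothesis that the blocks have size at most $m$ can be tested at a normalized squared Frobenius distance of order $\big(\sqrt{m\log(p/m)}+\log(p/m)\big)/n$, and at no smaller order.

We then fix $m$, and assume bounded noise and regression coefficients bounded away from zero and infinity. Consider an $\ell_1$ confidence ball for the Shapley effects that is valid whenever the blocks have size at most $M\ge 2m$. Its radius is at least of order $\sqrt{\min(M,\sqrt p)/n}$ at every matrix with blocks of size at most $m$ and spectrum strictly inside the bounds. We build a ball attaining this order under the separation condition of Broto et al., which is not needed when $M\ge\sqrt p$. Hence, if the block structure is not taken on trust, the accuracy that can be certified is exactly $n^{-1/4}$.

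## 1 Introduction

The Shapley effects [14] share the variance of an output among possibly dependent inputs. In a Gaussian linear model they are explicit functions of the coefficients and of the covariance matrix $\Sigma$ [15]. Their computation splits into small problems when $\Sigma$ is block-diagonal [6]. Estimators of unknown blocks are proposed in [2, 5, 9].

Our starting point is the work of Broto, Bachoc, Clouvel and Martinez [5]. They let the dimension $p$ grow proportionally to the sample size $n$, and assume that the blocks are bounded and well separated. They estimate $\Sigma$ with a normalized squared Frobenius error $O_p(1/n)$. They estimate the Shapley effects with an $\ell_1$ error of order $n^{-1/2}$, up to a logarithmic factor. The user, however, does not know that $\Sigma$ is block-diagonal. One would like to improve these results by testing the assumption, or by attaching to the estimates an error bound that stays valid when it fails. We find the exact limits of both improvements.

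There are many tests of independence between prescribed groups of variables, for instance [3, 11]. For the identity matrix, Cai and Ma [7] showed that the optimal normalized squared separation is $1/n$. We know of no optimal rate for an unknown partition. The closest result concerns a Gaussian vector of dimension $N$: Carpentier and Verzelen [8] show that the hypothesis of at most $\sqrt N$ nonzero means can be tested at squared distance $O(\sqrt N)$. With $N\asymp p^2$, this suggests that $1/n$ remains attainable for bounded blocks. We prove that it does not, even for blocks of size two. For random graphs, testing one community structure against another is studied in [18], for low-degree polynomial tests.

Confidence intervals for Shapley values in fixed dimension are given in [10]. In regression, uniformly valid confidence balls are known to face a barrier at $n^{-1/4}$ [12, 13, 17], and we borrow from [17] the idea of estimating a loss on held-out data. In our setting, the estimator of $\Sigma$ meets no such barrier, but the Shapley effects do.

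Under the conditions of Section 2.2, we prove two pairs of matching bounds.

- For $2\le m\le p/2$, the optimal separation for testing that the blocks have size at most $m$ is $\big(\sqrt{m\log(p/m)}+\log(p/m)\big)/n$.
- At matrices with bounded, well separated blocks and spectrum strictly inside the bounds, the optimal radius of a confidence ball for the Shapley effects is $\sqrt{\min(M,\sqrt p)/n}$. Here $M$ is the largest block size for which the ball must be valid, and is at least twice the bound on the true blocks.

Section 2 treats the test and the covariance matrix. Section 3 treats the Shapley effects, and Section 4 concludes. The appendix contains the proofs.

## 2 Testing the block-diagonal structure

### 2.1 Problem and notation

The observations $X^{(1)},\dots,X^{(n)}$ are independent with law $\mathcal N(\mu,\Sigma)$ on $\mathbb R^p$, and both parameters are unknown. Fix $0<\lambda_{\inf}<\lambda_{\sup}$. Let $\mathcal S$ be the set of symmetric matrices with spectrum in $[\lambda_{\inf},\lambda_{\sup}]$.

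For a partition $B$ of $[1:p]$, we write $(i,j)\in B$ when $i$ and $j$ lie in the same group. The matrix $\Gamma_B$ is obtained from $\Gamma$ by setting all other entries to zero. Let $\mathcal P_p(m)$ be the set of partitions whose groups have size at most $m$, and define
$$
D_m(\Sigma):=\min_{B\in\mathcal P_p(m)}\frac1p\|\Sigma-\Sigma_B\|_F^2,\qquad \mathcal S(m):=\{\Sigma\in\mathcal S: D_m(\Sigma)=0\}.
$$
Note that $\mathcal S(p)=\mathcal S$. The risk of a test $\varphi$ at separation $r$ is
$$
R(\varphi,r):=\sup_{\mu,\ \Sigma\in\mathcal S(m)}\mathbb P(\varphi=1)+\sup_{\mu,\ \Sigma\in\mathcal S,\ D_m(\Sigma)\ge r}\mathbb P(\varphi=0).
$$
Our procedures use three disjoint subsamples of size $\lfloor n/3\rfloor$. Their unbiased empirical covariance matrices are denoted by $S^{(0)},S^{(1)},S^{(2)}$.

### 2.2 Assumptions

We number the conditions as in [5]. The first two are in force everywhere.

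**Condition 1.** $p/n\to y\in\,]0,1[$.

**Condition 2.** $\Sigma\in\mathcal S$.

**Condition 3.** $\Sigma\in\mathcal S(m)$ for a fixed $m$.

**Condition 4.** Let $B^*$ be the finest partition with $\Sigma=\Sigma_{B^*}$. For a fixed $a_0>0$, every strict refinement $B$ of $B^*$ satisfies $\|\Sigma-\Sigma_B\|_{\max}\ge a_0n^{-1/4}$.

**Condition 5** (Section 3 only). The regression coefficients satisfy $0<\beta_{\inf}\le|\beta_j|\le\beta_{\sup}$, with fixed bounds.

### 2.3 The optimal separation

In this section $m$ may depend on $n$, with $2\le m\le p/2$. Put
$$
\psi:=\sqrt{m\log(p/m)}+\log(p/m).
$$
Let $\mathcal P'$ be the set of partitions in $\mathcal P_p(m)$ with at most $2p/m+1$ groups, and let
$$
T_B:=\sum_{(i,j)\notin B}S^{(1)}_{ij}S^{(2)}_{ij}.
$$

**Proposition 1.** *Assume Conditions 1 and 2, and let $\alpha\in\,]0,1[$. There is a constant $C_1$ such that the test $\varphi$ rejecting when $\min_{B\in\mathcal P'}T_B>C_1p\psi/n$ satisfies*
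$$
\limsup_n R(\varphi,5C_1\psi/n)\le\alpha .
$$

No test does better, whatever its computational cost.

**Proposition 2.** *Assume Conditions 1 and 2, and let $\alpha\in\,]0,1[$. There is a constant $c_1>0$ such that*
$$
\liminf_n\ \inf_\varphi R(\varphi,c_1\psi/n)\ge1-\alpha .
$$

The constants do not depend on the sequence $m$. For comparison, with known blocks of size $m$, the normalized squared error of the blockwise empirical covariance is of order $m/n$. Thus the structure can be checked below this error level when $m\gg\log p$, and cannot when $m\ll\log p$.

For bounded $m$ the separation is $\log(p)/n$. The proof even shows that, at this scale, blocks of size two cannot be distinguished from matrices far from $\mathcal S(\lfloor p/600\rfloor)$.

**Remark 1.** The test of Proposition 1 searches exponentially many partitions. For bounded $m$ this can be avoided. Let $B$ be the partition obtained by thresholding $S^{(0)}$ at a large multiple of $\sqrt{\log(p)/n}$. Reject if $B\notin\mathcal P_p(m)$, or if $T_B$ exceeds a large multiple of $p\log(p)/n$. Lemma 1(a) and (b) show that this test also has separation $O(\log(p)/n)$.

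### 2.4 An error bound for the covariance estimator

From now on $m\ge1$ is fixed and known. As in [5], let $\widehat B$ be the partition obtained by thresholding the correlation matrix of $S^{(0)}$ at $n^{-1/3}$. Set $\Gamma:=S^{(0)}_{\widehat B}$ if $\widehat B\in\mathcal P_p(m)$ and this matrix has spectrum in $[\lambda_{\inf}/2,2\lambda_{\sup}]$. Otherwise, set $\Gamma:=\lambda_{\sup}I_p$. Define
$$
\widehat F:=\operatorname{Tr}\big[(S^{(1)}-\Gamma)(S^{(2)}-\Gamma)\big].
$$

**Proposition 3.** *Assume Condition 1, and let $\alpha\in\,]0,1[$. There is a constant $C_2$ such that, for large $n$ and all $\Sigma\in\mathcal S$,*
$$
\mathbb P\Big(\tfrac1p\|\Gamma-\Sigma\|_F^2\le C_2(\widehat F_++1)/p\Big)\ge1-\alpha .
$$
*Under Conditions 3 and 4, the bound $C_2(\widehat F_++1)/p$ is $O_p(1/n)$.*

So the Frobenius rate of [5, Proposition 9] can be certified at no cost. It also follows that, for fixed $m$, the logarithm in Proposition 2 is caused by null matrices that violate Condition 4. We shall see that Condition 4 does not help in the same way for the Shapley effects.

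## 3 Application to confidence sets for the Shapley effects

### 3.1 The Shapley effects

Let $Y=\beta_0+\beta^TX$. The Shapley effects are $\eta_i(\Sigma,\beta):=\phi_i(\Sigma,\beta)/\beta^T\Sigma\beta$, where
$$
\phi_i(\Sigma,\beta):=\frac1p\sum_{u\not\ni i}\binom{p-1}{|u|}^{-1}\big(\operatorname{Var}(Y|X_u)-\operatorname{Var}(Y|X_{u\cup\{i\}})\big).
$$
They are nonnegative and sum to one. If $X_G$ is independent of the other inputs, then [5, Equation (6)] gives
$$
\sum_{i\in G}\phi_i=\operatorname{Var}(\beta_G^TX_G). \tag{1}
$$
With each $X^{(l)}$ we observe $\beta_0+\beta^TX^{(l)}+\varepsilon^{(l)}$. The noise is independent $\mathcal N(0,\sigma^2)$, with $\sigma\le\sigma_{\sup}$.

A *confidence ball* is a pair of statistics $(\tilde\eta,\tilde r)$. We call it *honest over $\mathcal S(M)$* at level $\alpha$ if
$$
\liminf_n\ \inf\ \mathbb P\big(\|\tilde\eta-\eta\|_1\le\tilde r\big)\ge1-\alpha .
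$$
The infimum is over $\Sigma\in\mathcal S(M)$, all $\beta$ satisfying Condition 5, and all $\mu$, $\beta_0$ and $\sigma\le\sigma_{\sup}$. The integer $M$ may depend on $n$. The choice $M=p$ makes no block assumption at all.

### 3.2 Lower bound on the radius

**Proposition 4.** *Assume Condition 1, and let $2m\le M\le p$ and $\varepsilon>0$. There is a constant $c_2>0$ with the following property. Let $\Sigma_0\in\mathcal S(m)$ be any sequence whose spectra stay in a compact subset of $]\lambda_{\inf},\lambda_{\sup}[$, and let $\beta$ satisfy Condition 5. Then every ball that is honest over $\mathcal S(M)$ at level $\alpha$ satisfies*
$$
\liminf_n\ \mathbb P_{\Sigma_0,\beta}\Big(\tilde r\ge c_2\sqrt{\min(M,\sqrt p)/n}\Big)\ge1-2\alpha-\varepsilon .
$$

This is not only a worst-case statement. It holds at each such $\Sigma_0$, however well separated its blocks are. It also holds if the procedure is given $\mu$, $\beta_0$, $\beta$, $\sigma$ and $\Sigma_0$. The obstruction is that many small blocks may be weakly tied together into larger hidden groups.

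### 3.3 A confidence ball attaining the bound

Let $\widehat\beta$ be the least squares estimator computed from the whole sample. The centre of our ball is the plug-in estimator $\widehat\eta:=\eta(\Gamma,\widehat\beta)$, as in [5].

For $u\subset[1:p]$, define the residual vector
$$
r_u(\Gamma,b):=b-\Gamma_{u,u}^{-1}(\Gamma b)_u ,
$$
where the second term is extended by zero outside $u$. Let $\mathbb E_u$ denote expectation over the following random set: draw $t$ uniformly in $[0,1]$, then put each index in $u$ independently with probability $t$. Define
$$
H(\Gamma,b):=I_p+\mathbb E_u\big[r_u(\Gamma,b)\,r_u(\Gamma,b)^T\big],\qquad
\widehat L:=\operatorname{Tr}\big[(S^{(1)}-\Gamma)H(\Gamma,\widehat\beta)(S^{(2)}-\Gamma)\big].
$$
Each entry of $H$ involves at most two blocks of $\Gamma$, so these quantities are computable in polynomial time. The radius is given by
$$
\widehat r^{\,2}:=\frac{C_3}{p}\min\big\{M(\widehat F_++1),\ \widehat L_++\sqrt p\big\}.
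$$

**Proposition 5.** *Assume Conditions 1, 2 and 5, and let $m\le M\le p$ and $\alpha\in\,]0,1[$. For a large enough constant $C_3$, the ball $(\widehat\eta,\widehat r)$ is honest over $\mathcal S(M)$ at level $\alpha$. Moreover:*

1. *under Condition 3, $\widehat r=O_p(p^{1/4}/\sqrt n)$;*
2. *under Conditions 3 and 4, $\widehat r=O_p\big(\sqrt{\min(M,\sqrt p)/n}\big)$.*

Under Conditions 1 to 5, the actual error of the estimator of [5] is $n^{-1/2}$ up to a logarithmic factor [5, Proposition 17]. By Propositions 4 and 5, a radius of order $n^{-1/2}$ can be certified exactly when $M$ is bounded. With $M=p$, the optimal radius is $n^{-1/4}$. A prior bound on the block size improves this order only if $M=o(\sqrt p)$.

## 4 Conclusion

We have found the optimal separation for testing a block-diagonal structure with an unknown partition. We have also found the optimal radius of honest confidence balls for the Shapley effects at well separated matrices. Without a prior block assumption, the covariance guarantee of [5] can be certified in full, whereas only the square root of its rate for the Shapley effects can be certified.

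Our constants depend on the bounds in Conditions 2 and 5 and on $\sigma_{\sup}$, which we treat as known. We leave open the cost of optimal testing for growing $m$, and the optimal radius when $M=o(\sqrt p)$ and Condition 4 fails.

## Appendix

**Notation**

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $y,\alpha,\lambda_{\inf},\lambda_{\sup}$. In the proofs of Propositions 3 to 5 they may also depend on $m,\beta_{\inf},\beta_{\sup},\sigma_{\sup}$.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\langle A,A'\rangle=\operatorname{Tr}(A^TA')$. "With high probability" means with probability tending to one, uniformly in the parameters. We take $n$ large, so that $p\le n$. The Chernoff, bounded differences and Gaussian concentration inequalities are used as in [4].

Put $E_r:=S^{(r)}-\Sigma$. The matrices $S^{(r)}$ are independent. Each has the law of $\Sigma^{1/2}G^TG\Sigma^{1/2}/\nu$, where $\nu=\lfloor n/3\rfloor-1$ and $G$ is a standard Gaussian $\nu\times p$ matrix.

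**Lemma 1.** *Let $H$ be a fixed matrix and $x>0$.*

*(a) $\langle H,E_r\rangle$ is centred, with variance at most $C\|H\|_F^2/n$. Also, $\mathbb E\|E_rH\|_F^2\le Cp\|H\|_F^2/n$.*

*(b) With probability at least $1-2e^{-x}$, we have $|\langle H,E_r\rangle|\le C\big(\|H\|_F\sqrt{x/n}+\|H\|x/n\big)$.*

*(c) With probability at least $1-e^{-n}$, we have $\|G\|\le C\sqrt n$, and hence $\|E_r\|\le C$.*

*(d) Let $\Gamma$ be a fixed symmetric matrix, $\Delta=\Sigma-\Gamma$, $H\succeq0$ and $L=\operatorname{Tr}(\Delta H\Delta)$. Then $\operatorname{Tr}[(S^{(1)}-\Gamma)H(S^{(2)}-\Gamma)]$ has mean $L$ and variance at most $C\big(\|H\|L/n+p\|H\|_F^2/n^2\big)$.*

*Proof.* Diagonalizing the symmetric part of $\Sigma^{1/2}H\Sigma^{1/2}$ writes $\langle H,E_r\rangle$ as a weighted sum of independent centred $\chi^2_1$ variables. This gives the variance bound, and Bernstein's inequality gives (b). Applying the variance bound to each entry of $E_rH$ completes (a). Point (c) is the standard norm bound for Gaussian matrices [20].

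In (d), the statistic equals $L+\langle H\Delta,E_1+E_2\rangle+\operatorname{Tr}(E_1HE_2)$. Apply (a), conditionally on $E_1$ for the last term, and use $\|H\Delta\|_F^2\le\|H\|L$. ∎

**Proof of Proposition 1**

Start from a partition in $\mathcal P_p(m)$, and merge two groups whenever their total size is at most $m$. At the end, at most one group has size at most $m/2$. So every partition in $\mathcal P_p(m)$ refines one in $\mathcal P'$.

Put $\ell=\log(p/m)$ and $x=4p\ell$. Then $|\mathcal P'|\le(2p/m+1)^p\le e^{3p\ell}$. Hence bounds that fail with probability at most $2e^{-x}$ hold for all $B\in\mathcal P'$ simultaneously, with high probability.

With $\Delta_B=\Sigma-\Sigma_B$, we have
$$
T_B=\|\Delta_B\|_F^2+\langle\Delta_B,E_1+E_2\rangle+\langle E_1,E_2\rangle-\langle(E_1)_B,E_2\rangle .
$$
Since $\|\Delta_B\|\le\lambda_{\sup}$, Lemma 1(b) bounds the absolute value of the second term by $\frac12\|\Delta_B\|_F^2+Cx/n$. By Lemma 1(d), that of the third term is at most $Cp/n$ with probability at least $1-\alpha/4$.

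For the last term, regard $\|(E_1)_B\|_F$ as a function of $G$. It is $Cn^{-1/2}$-Lipschitz on the convex set $\{\|G\|\le C\sqrt n\}$ of Lemma 1(c). Compose it with the projection onto this set. The new function is globally Lipschitz and bounded by $C\sqrt p$. By Lemma 1(a) and (c), its mean is at most $C\sqrt{pm/n}$.

Gaussian concentration now gives, with high probability and for all $B\in\mathcal P'$,
$$
\|(E_1)_B\|_F\le C\sqrt{(pm+x)/n},\qquad \|(E_1)_B\|\le\|E_1\|\le C .
$$
Applying Lemma 1(b) conditionally on $E_1$, we obtain
$$
|\langle(E_1)_B,E_2\rangle|\le C\big(\sqrt{(pm+x)x}+x\big)/n\le Cp\psi/n .
$$
Thus, for some $C_1$, with probability at least $1-\alpha/2$,
$$
\big|T_B-\|\Delta_B\|_F^2\big|\le\tfrac12\|\Delta_B\|_F^2+C_1p\psi/n\quad\text{for all }B\in\mathcal P'.
$$
Under the null, $\Delta_B=0$ for some $B\in\mathcal P'$. Under the alternative, $\|\Delta_B\|_F^2\ge5C_1p\psi/n$ for every $B\in\mathcal P'$. In both cases the test is correct on this event. ∎

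**Proof of Proposition 2**

We first reduce the problem to a matrix observed in white noise. For a $d\times d$ matrix $\Theta$ with $d\le n$, put $A=\Theta/(3\sqrt n)$ and
$$
\Omega(\Theta):=\begin{pmatrix}I_d&A\\A^T&I_d+A^TA\end{pmatrix}.
$$
This is the covariance matrix of $(\zeta,A^T\zeta+\zeta')$, for independent standard Gaussian vectors $\zeta,\zeta'$. Let $Z$ be a standard Gaussian $d\times d$ matrix.

**Lemma 2.** *Take two priors on $\Theta$. The total variation distance between the two mixture laws of an $n$-sample from $\mathcal N(0,\Omega(\Theta))$ is at most $e^{-n/2}$ plus the distance between the two mixture laws of $\Theta+Z$.*

*Proof.* Let $\Xi$ be the $n\times d$ matrix of the first $d$ variables. Its law does not depend on $\Theta$, and $\|\Xi\|\le3\sqrt n$ with probability at least $1-e^{-n/2}$. On this event, with a new standard Gaussian matrix $Z'$, the matrix
$$
\frac{\Xi(\Theta+Z)}{3\sqrt n}+\Big(I_n-\frac{\Xi\Xi^T}{9n}\Big)^{1/2}Z'
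$$
has the conditional law of the last $d$ variables. So the sample can be simulated from $\Theta+Z$. ∎

**Lemma 3.** *Consider a random bipartite graph on $D+D$ vertices with edge probability $\pi$, where $D\pi\ge64$ and $D\to\infty$. With high probability, every partition of the vertices into groups of size at most $D$ cuts at least $D^2\pi/6$ edges.*

*Proof.* Some union of groups has a size $s\in[D/2,D]$. If it has $s_1$ and $s_2$ vertices on the two sides, it separates $Ds-2s_1s_2\ge Ds-s^2/2\ge3D^2/8$ possible edges. By Chernoff's inequality, fewer than $3D^2\pi/16$ of them are present with probability at most $e^{-3D}$. There are at most $4^D$ sets of vertices. ∎

Now take $d=\lfloor p/2\rfloor$, $\mu=0$, and $\Sigma=\lambda_0\operatorname{diag}(\Omega(\Theta),I_{p-2d})$ with $\lambda_0=(\lambda_{\inf}+\lambda_{\sup})/2$.

All our priors have the same form. We draw a matrix $\Pi\in[0,1]^{d\times d}$. Then, independently, $\Theta_{ij}$ equals $\pm t$ with probability $\Pi_{ij}/2$ each, and $0$ otherwise. The nonzero entries form a bipartite graph, and $\Sigma$ is block-diagonal along its components. If every partition in $\mathcal P_p(m)$ cuts at least $k$ edges, then
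$$
D_m(\Sigma)\ge c\,kt^2/(np). \tag{2}
$$
Given the graph, with maximal degree $\delta$, [19, Theorem 1.5] states that $\mathbb P(\|\Theta\|\ge x)\le2d\exp(-x^2/(2t^2\delta))$. For each prior below, $t^2\delta\log p=o(n)$ with high probability. Hence $\|A\|\to0$, and $\Sigma\in\mathcal S$ with high probability.

Let $P_\Pi$ be the density of $\Theta+Z$ given $\Pi$. Let $Q$ be this density when all entries of $\Pi$ equal a constant $\pi\le1/2$. As for block models in [1], we bound second moments with respect to $Q$.

Let $f_0$ and $f_1$ be the densities of $\mathcal N(0,1)$ and $\frac12\mathcal N(t,1)+\frac12\mathcal N(-t,1)$, and let $q=(1-\pi)f_0+\pi f_1$. The entry $(i,j)$ has density $q+(\Pi_{ij}-\pi)(f_1-f_0)$. Therefore
$$
\int\frac{P_\Pi P_{\Pi'}}{Q}=\prod_{i,j}\big(1+\kappa(\Pi_{ij}-\pi)(\Pi'_{ij}-\pi)\big),\qquad \kappa:=\int\frac{(f_1-f_0)^2}{q}\le2(\cosh t^2-1). \tag{3}
$$

*Case 1: $m\le30\log p$.* Here $\psi\le C\log p$. Take $\pi=1/d$ and $t^2=\frac14\log d$, so that $\kappa\le d^{1/4}$.

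Under the null prior, $\Pi$ is a uniform permutation matrix, so the blocks of $\Sigma$ have size at most two. Put
$$
z_1=1+\kappa(1-\pi)^2,\qquad z_2=1-\kappa\pi(1-\pi),\qquad z_3=1+\kappa\pi^2 .
$$
If two independent copies of $\Pi$ have $N$ ones in common, the product in (3) equals $z_2^{2d}z_3^{d^2-2d}\omega^N$, where $\omega=z_1z_3/z_2^2\ge1$.

We have $z_2^{2d}z_3^{d^2-2d}\le e^{-\kappa}$ and $\omega=1+\kappa+O(d^{-1/2})$. Since $N$ is the number of fixed points of a uniform permutation,
$$
\mathbb E\,\omega^N=\sum_{r=0}^d\frac{(\omega-1)^r}{r!}\le e^{\omega-1}.
$$
So the second moment is at most $\exp(Cd^{-1/2})$, and the null mixture is within $o(1)$ of $Q$ in total variation.

Under the alternative prior, $\Pi_{ij}=u_iv_j/d$. The $u_i,v_j$ are independent, equal to $128$ with probability $1/128$ and to $0$ otherwise. The product in (3) is at most $e^{\kappa J}$, where
$$
J=d^{-2}\sum_{i,j}(u_iv_j-1)(u_i'v_j'-1).
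$$
The variable $J$ is centred, and changing one of its $4d$ arguments changes it by at most $C/d$. Hence $\mathbb Ee^{\kappa J}\le\exp(C\kappa^2/d)\to1$. So this mixture is also within $o(1)$ of $Q$.

With high probability, all degrees are at most $C\log p$, and at least $D=\lceil d/256\rceil$ of the $u_i$ and of the $v_j$ are nonzero. Apply Lemma 3 to $D$ such rows and $D$ such columns, with edge probability $128^2/d$. Every partition in $\mathcal P_p(D)$ then cuts at least $cd$ edges. Since $m\le D$, (2) gives $D_m(\Sigma)\ge c\log(p)/n\ge c\psi/n$.

*Case 2: $m>30\log p$.* Let $K_0\ge5$ be a constant to be chosen, and put
$$
K=\max(K_0,\lceil4d/m\rceil),\qquad a=d/K,\qquad \pi=1/K,\qquad t^4=\frac{\log K}{24a}.
$$
Then $m/K_0\le a\le m/4$, $a\ge6\log p$ and $K\ge p/m$. By (3),
$$
a\kappa\le\tfrac1{12}\log K,\qquad \kappa\le\tfrac1{72}. \tag{4}
$$

Under the alternative prior, $\Pi\equiv\pi$, so the mixture is $Q$ itself. With high probability the degrees are at most $2a$. Lemma 3 with $D=d\ge m$, together with (2), gives $D_m(\Sigma)\ge c\,at^2/n\ge c\psi/n$. The last constant depends on $K_0$.

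Under the null prior, each row and each column receives an independent uniform label in $[1:K]$. We set $\Pi_{ij}=1$ if the labels of $i$ and $j$ agree, and $\Pi_{ij}=0$ otherwise. With high probability, no label is used by more than $2a$ rows or by more than $2a$ columns. Then the blocks have size at most $4a\le m$.

Let $\mathcal G$ be the event that no label is used by more than $2a$ rows, and let $P^\circ=\mathbb E[\mathbf 1_{\mathcal G}P_\Pi]$.

**Lemma 4.** *If $K$ exceeds an absolute constant, then $\int(P^\circ)^2/Q\le e^{C/K}$, with $C$ absolute.*

*Proof.* Take two independent labellings of the rows. Let $h_i\in\mathbb R^K$ be the indicator vector of the first label of row $i$, minus $1/K$ in each coordinate. Define $h_i'$ from the second label in the same way. These vectors are centred, orthogonal to $\mathbf 1$, and satisfy
$$
\|h_i\|\le1,\qquad \|h_i\|_1\le2,\qquad \mathbb Eh_ih_i^T\preceq I_K/K .
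$$
Put
$$
W^{(i)}_{kl}=\prod_{j\le i}(1+\kappa h_{jk}h'_{jl}),\qquad \overline W_i=K^{-2}\sum_{k,l}W^{(i)}_{kl},
$$
so that $\overline W_0=1$. The column labels are independent, so averaging (3) over them gives
$$
\int\frac{(P^\circ)^2}{Q}=\mathbb E\big[\mathbf 1_{\mathcal G\cap\mathcal G'}\overline W_d^{\,d}\big]\le\mathbb E\big[\mathbf 1_{\mathcal G\cap\mathcal G'}e^{d(\overline W_d-1)}\big].
$$
Let $I_i$ be the indicator that neither labelling uses a label more than $2a$ times among the first $i-1$ rows. Define
$$
\xi_i:=I_i\,d\,(\overline W_i-\overline W_{i-1})=I_i\,\frac{a\kappa}{K}\,h_i^T\big(W^{(i-1)}-\mathbf 1\mathbf 1^T\big)h_i' .
$$
The $\xi_i$ are martingale differences, and the second moment is at most $\mathbb Ee^{\sum\xi_i}$.

If $I_i=1$, then $\sum_{j<i}|h_{jk}h'_{jl}|\le3a$. By (4), $0<W^{(i-1)}_{kl}\le K^{1/4}$, and so $|\xi_i|\le4a\kappa K^{-3/4}\le1/2$.

Let $U^{(i)}$ be the entrywise logarithm of $W^{(i)}$. Since $|w-1|\le\max(1,w)|\log w|$, the conditional variance $s_i$ of $\xi_i$ satisfies
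$$
s_i\le I_i(a\kappa)^2K^{-4}\|W^{(i-1)}-\mathbf 1\mathbf 1^T\|_F^2\le(a\kappa)^2K^{-7/2}\|U^{(i-1)}\|_F^2. \tag{5}
$$
The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb E\exp(2\sum\xi_i-4\sum s_i)\le1$. By the Cauchy–Schwarz and Jensen inequalities,
$$
\mathbb Ee^{\sum\xi_i}\le\big(\mathbb Ee^{4\sum s_i}\big)^{1/2}\le\max_i\big(\mathbb Ee^{4ds_i}\big)^{1/2}. \tag{6}
$$

Now $U^{(i)}$ is a sum of at most $d$ independent matrices. Each has Frobenius norm at most $2\kappa$, and its entries have means of absolute value at most $\kappa^2/K^2$. Thus
$$
\mathbb E\|U^{(i)}\|_F\le a\kappa^2+2\kappa\sqrt d\le3\kappa\sqrt d .
$$
The bounded differences inequality gives $\mathbb P\big(\|U^{(i)}\|_F\ge(3+x)\kappa\sqrt d\big)\le e^{-x^2/8}$. It follows that
$$
\mathbb E\exp\big(\theta\|U^{(i)}\|_F^2/(\kappa^2d)\big)\le e^{C\theta}
$$
for all $\theta\ge0$ below an absolute constant.

By (5) and $d=aK$, we have $4ds_i\le\theta\|U^{(i-1)}\|_F^2/(\kappa^2d)$ with $\theta=4(a\kappa)^4K^{-3/2}$. By (4), $\theta\le C/K$. Inequality (6) concludes the proof. ∎

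The density $P^\circ$ has mass $1-o(1)$, so Lemma 4 gives
$$
\int|P^\circ-Q|\le\Big(\int\frac{(P^\circ)^2}{Q}-2\int P^\circ+1\Big)^{1/2}\le CK^{-1/2}+o(1).
$$
Choose $K_0$ so that the two mixtures are within $\alpha+o(1)$ in total variation.

In both cases, the null prior lies in $\mathcal S(m)$ with high probability, and the alternative prior lies in $\{\Sigma\in\mathcal S:D_m(\Sigma)\ge c_1\psi/n\}$ with high probability. By Lemma 2, every test has risk at least $1-\alpha-o(1)$. ∎

**Proof of Proposition 3**

Put $\Delta=\Sigma-\Gamma$. Apply Lemma 1(d) with $H=I_p$, conditionally on $S^{(0)}$. By Chebyshev's inequality, for any prescribed probability below one there is a constant $C$ such that, with at least that probability,
$$
\big|\widehat F-\|\Delta\|_F^2\big|\le\tfrac12\|\Delta\|_F^2+C. \tag{7}
$$
This proves the first claim.

Now assume Condition 3. By Lemma 1(b), $\|E_0\|_{\max}\le C\sqrt{\log(p)/n}$ with high probability. On this event, thresholding keeps no entry outside $B^*$, and keeps every entry with $|\Sigma_{ij}|\ge Cn^{-1/3}$. So $S^{(0)}_{\widehat B}-\Sigma$ has at most $m$ nonzero entries per row, each of order at most $n^{-1/3}$. In particular $\Gamma=S^{(0)}_{\widehat B}$, and
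$$
\|\Delta\|_F^2=O_p(pn^{-2/3}). \tag{8}
$$
Under Condition 4, each group of $B^*$ is connected by entries of size at least $a_0n^{-1/4}$. Hence $\widehat B=B^*$ with high probability. Lemma 1(a) then gives $\|\Delta\|_F^2=O_p(1)$, and (7) gives $\widehat F=O_p(1)$. ∎

**Proof of Proposition 4**

*Step 1: the prior.* Put
$$
d_0=\lfloor p/(2m)\rfloor,\qquad a=\min\big(\lfloor M/(2m)\rfloor,\lfloor\sqrt{d_0}\rfloor\big),\qquad K=\lfloor d_0/a\rfloor,\qquad d=aK .
$$
Then $a\le K$, $d\ge cp$ and $a\ge c\min(M,\sqrt p)$. Let $t^2=\tau/a$, where $\tau\le1/4$ is a small constant.

We define a random $d\times d$ matrix $\Theta$. Label the rows uniformly at random, subject to using each of the $K$ labels exactly $a$ times. Give the columns independent uniform labels, and keep only the first $a$ columns carrying each label. Draw independent signs $\epsilon_1,\dots,\epsilon_K$. Set $\Theta_{ij}=t\epsilon_k$ if row $i$ and the kept column $j$ both have label $k$. All other entries are zero.

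The matrix $\Sigma_0$ has at least $2d$ blocks. Assign $d$ of them to the rows and $d$ others to the columns. For each block $G$, put $w_G=\operatorname{Var}_{\Sigma_0}(\beta_G^TX_G)^{1/2}$, which lies in $[c,C]$.

Write $X=\mu+O\zeta$, where $O$ has the same blocks as $\Sigma_0$ and $OO^T=\Sigma_0$. By an orthogonal change within each block, we may choose $O$ so that $\beta_G^T(X_G-\mu_G)$ is $w_G$ times the first coordinate of $\zeta_G$.

Give these first coordinates, for the $2d$ chosen blocks, the covariance $\Omega(\Theta)$. Leave the other coordinates of $\zeta$ independent and standard. Let $\Sigma$ be the resulting covariance of $X$. Its blocks have size at most $2am\le M$. With $\theta=t/(3\sqrt n)$, we have $\|A\|\le a\theta\to0$. Hence $\Sigma\in\mathcal S(M)$ for large $n$.

*Step 2: the prior is hard to distinguish from $\Sigma_0$.* The second moment of the mixture law of $\Theta+Z$, with respect to the law of $Z$, is
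$$
\mathbb Ee^{\langle\Theta,\Theta'\rangle}=\sum_{\mathbf k}\frac{(\mathbb E\,\Theta^{\mathbf k})^2}{\mathbf k!},
$$
where $\Theta'$ is an independent copy and $\mathbf k$ ranges over multi-indices. Given the labels, the average of a monomial over the signs is nonnegative, and discarding columns can only turn it into zero. So we obtain an upper bound by keeping all the columns.

Let $N_{kl}$ be the number of rows with label $k$ in the first copy and $l$ in the second. We have $t^2N_{kl}\le1$. Averaging over the column labels, the upper bound is
$$
\mathbb E\Big(K^{-2}\sum_{k,l}e^{t^2\epsilon_k\epsilon'_lN_{kl}}\Big)^d\le\mathbb E\exp\Big(\frac\tau K\epsilon^TN\epsilon'+\frac{\tau^2}{d}\|N\|_F^2\Big).
$$
All row and column sums of $N$ equal $a$, so $\|N\|\le a\le K$. Comparing the signs with Gaussian variables, and using $K^2\ge d$, we get
$$
\mathbb E\big[e^{\tau\epsilon^TN\epsilon'/K}\,\big|\,N\big]\le\det\big(I_K-\tau^2N^TN/K^2\big)^{-1/2}\le e^{\tau^2\|N\|_F^2/d}.
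$$
Next, $\|N\|_F^2=\sum_{i=1}^dn_i$, where $n_i$ counts the rows sharing both labels with row $i$. By Jensen's inequality, the second moment is at most $\mathbb Ee^{2\tau^2n_1}$.

The variable $n_1-1$ is hypergeometric with mean $(a-1)^2/(d-1)\le1$. Its moment generating function is at most that of the corresponding binomial variable. The second moment is therefore at most $\exp(2\tau^2+e^{2\tau^2}-1)$.

Choose $\tau$ small enough, depending on $\varepsilon$. By Lemma 2, the mixture law of the inputs is then within $\varepsilon+o(1)$ of their law under $\Sigma_0$. Adding the outputs does not change this distance, because their conditional law given the inputs is fixed.

*Step 3: the Shapley effects move.* Let $G_k$ be the union of the row blocks and kept column blocks with label $k$. Let $x_k$ and $x_k'$ be the sums of the $w_G$ over these row blocks and column blocks, respectively.

Under both $\Sigma$ and $\Sigma_0$, the vector $X_{G_k}$ is independent of the other inputs. By (1), passing from $\Sigma_0$ to $\Sigma$ changes $\sum_{i\in G_k}\phi_i$ by exactly
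$$
\delta_k=2\theta\epsilon_kx_kx_k'+a\theta^2x_k'^2 .
$$
It changes $\operatorname{Var}(Y)$ by $\sum_k\delta_k$.

We have $ca\le x_k\le Ca$ and $x_k'\le Ca$. A binomial variable with integer mean $a$ is at least $a$ with probability at least $1/2$. So the expected number of kept columns is at least $d/2$, and by bounded differences at least $d/4$ are kept with high probability. Since $a\theta\to0$, this gives $\sum_k|\delta_k|\ge c\theta ad$.

On the other hand, the signs are independent and $K\to\infty$, so
$$
\Big|\sum_k\delta_k\Big|=O_p(\theta a^2\sqrt K)+O(\theta^2a^2d)=o_p(\theta ad).
$$
Hence, with prior probability tending to one,
$$
\|\eta(\Sigma,\beta)-\eta(\Sigma_0,\beta)\|_1\ge\frac{\sum_k|\delta_k|-|\sum_k\delta_k|}{\beta^T\Sigma\beta}\ge\rho:=c\sqrt{\tau a/n}.
$$

*Step 4: conclusion.* By honesty and Step 3, the event
$$
\|\tilde\eta-\eta(\Sigma_0,\beta)\|_1+\tilde r\ge\rho
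$$
has probability at least $1-\alpha-o(1)$ under the mixture. By Step 2, it has probability at least $1-\alpha-\varepsilon-o(1)$ under $\Sigma_0$. If the ball also covers $\eta(\Sigma_0,\beta)$, this event forces $\tilde r\ge\rho/2$. ∎

**Proof of Proposition 5**

Put $\Delta=\Sigma-\Gamma$ and
$$
L:=\operatorname{Tr}\big[\Delta H(\Gamma,\beta)\Delta\big]=\|\Delta\|_F^2+\mathbb E_u\|\Delta r_u(\Gamma,\beta)\|^2 .
$$
The map $b\mapsto r_u(\Gamma,b)$ is linear, has norm at most $C$, and acts separately on each block of $\Gamma$. Hence $\|r_u(\Gamma,\beta)\|_\infty\le C$.

The next lemma needs no block structure for $\Sigma$.

**Lemma 5.** *For every $\Sigma\in\mathcal S$, every $\beta$ satisfying Condition 5, and every $b\ne0$ with $\|b-\beta\|\le C$,*
$$
\|\eta(\Sigma,\beta)-\eta(\Gamma,b)\|_1\le C\big(\sqrt L+\|b-\beta\|\big)/\sqrt p .
$$

*Proof.* Writing the Shapley weights as beta integrals [16] gives $\phi_i=\mathbb E_u[g_i(u)]$, where
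$$
g_i(u)=\operatorname{Var}(Y|X_{u\setminus\{i\}})-\operatorname{Var}(Y|X_{u\cup\{i\}}).
$$
Fix $u$, and put $r=r_u(\Sigma,\beta)$. Up to a constant, $Y-\mathbb E(Y|X_u)=r^TX$. The vector $\beta-r$ vanishes outside $u$, and $\Sigma r$ vanishes on $u$.

The usual formulas for adding or deleting one regressor give $g_i(u)=z_i^2/v_i$, where
$$
z=\beta-r+\Sigma r,\qquad
v_i=\begin{cases}(\Sigma_{u,u}^{-1})_{ii}&\text{if }i\in u,\\ \operatorname{Var}(X_i|X_u)&\text{if }i\notin u.\end{cases}
$$
Let $r',z',v',g'$ be the same objects for $(\Gamma,\beta)$. All the $v_i$ and $v_i'$ lie in $[c,C]$. We also have $\|z\|,\|z'\|\le C\sqrt p$ and $\|z'\|_\infty\le C$.

On matrices with spectrum in $[\lambda_{\inf}/2,2\lambda_{\sup}]$, inverses and Schur complements are $C$-Lipschitz in Frobenius norm. So $\|v-v'\|\le C\|\Delta\|_F$.

The vector $r-r'$ is supported on $u$, and $(\Sigma(r-r'))_u=-(\Delta r')_u$. Thus $\|r-r'\|\le C\|\Delta r'\|$. Since
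$$
z-z'=(\Sigma-I_p)(r-r')+\Delta r',
$$
we get $\|z-z'\|\le C\|\Delta r'\|$. Therefore
$$
\sum_i|g_i-g_i'|\le C\|z-z'\|\big(\|z\|+\|z'\|\big)+C\|z'\|_\infty^2\|v-v'\|_1\le C\sqrt p\,\big(\|\Delta r'\|+\|\Delta\|_F\big).
$$
Averaging over $u$ gives $\|\phi(\Sigma,\beta)-\phi(\Gamma,\beta)\|_1\le C\sqrt{pL}$.

The vector $z'$ is a linear function of $\beta$ with norm at most $C$, and $v'$ does not depend on $\beta$. The same computation gives $\|\phi(\Gamma,\beta)-\phi(\Gamma,b)\|_1\le C\sqrt p\,\|b-\beta\|$.

Finally, for nonzero vectors $x,x'$, normalizing both in $\ell_1$ leaves them at distance at most $2\|x-x'\|_1/\|x\|_1$. We conclude using $\|\phi(\Sigma,\beta)\|_1=\beta^T\Sigma\beta\ge cp$. ∎

Given the inputs, $\|\widehat\beta-\beta\|^2$ has mean $\sigma^2\operatorname{Tr}(S^{-1})/n$, where $S$ is the empirical covariance matrix of the whole sample. By Conditions 1 and 2, $\|S^{-1}\|\le C$ with high probability [20]. Hence $\|\widehat\beta-\beta\|=O_p(1)$, uniformly in the parameters.

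The matrix $H(\Gamma,\beta)$ is positive definite with trace at most $Cp$. So its operator and Frobenius norms are at most $Cp$. By Lemma 1(d), conditionally on $S^{(0)}$, the statistic $\widehat L$ computed with $\beta$ in place of $\widehat\beta$ has mean $L$ and variance at most $C(L+p)$.

We now account for $\widehat\beta$. The trace norm of $H(\Gamma,\widehat\beta)-H(\Gamma,\beta)$ is at most
$$
C\|\widehat\beta-\beta\|\big(\|\widehat\beta\|+\|\beta\|\big)=O_p(\sqrt p).
$$
Also, $\|S^{(r)}-\Gamma\|\le C$ with high probability. So using $\widehat\beta$ changes the statistic by $O_p(\sqrt p)$, and no independence is needed for this step. Consequently, for any prescribed probability below one there is a constant $C$ such that, with at least that probability,
$$
|\widehat L-L|\le\tfrac12L+C\sqrt p. \tag{9}
$$

If $\Sigma\in\mathcal S(M)$, each row of $\Delta$ has at most $M+m\le2M$ nonzero entries. The Cauchy–Schwarz inequality and the bound $\|r_u(\Gamma,\beta)\|_\infty\le C$ give
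$$
L\le CM\|\Delta\|_F^2. \tag{10}
$$
By (7), (9) and (10), with probability at least $1-\alpha$ we have $\|\widehat\beta-\beta\|\le C$ and
$$
L+\|\widehat\beta-\beta\|^2\le C\min\big\{M(\widehat F_++1),\ \widehat L_++\sqrt p\big\}.
$$
Lemma 5 then proves honesty for $C_3$ large enough.

Under Condition 3, (10) holds with $m$ in place of $M$. With (8), this gives $L=O_p(p^{1/3})$. By (9), $\widehat L=O_p(\sqrt p)$, which proves point 1. Under Conditions 3 and 4 we also have $\widehat F=O_p(1)$, by the proof of Proposition 3. This proves point 2. ∎
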